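# The Ergodic Peaceman-Rachford Splitting Method Drifts to a Strictly Complementary Solution at a Diophantine Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, Yuan, Zhang and Zhao proved that the ergodic sequence of the Peaceman-Rachford (PR) splitting method with semi-proximal terms converges. For linear programming (LP), we ask how fast it reaches its limit and which solution that limit is. The sequence stays within $O(1/k)$ of the solution set, but it can drift along this set much more slowly. For a connected LP with several solutions and almost every column scaling, the worst-case distance to the limit is $k^{-2/r+o(1)}$ whenever an explicit rank $r$ is at least three. The rate is always polynomial for rational data, and it can be arbitrarily slow for an LP with three variables and real data. In return, for every fixed proximal term, almost every column scaling and almost every initial point, the limit is strictly complementary.

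## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. This paper concerns the ergodic limit of the Peaceman-Rachford (PR) splitting method [12] for the linear programming (LP) problem
$$\min\{\langle c,x\rangle \mid Ax=b,\ x\ge0\}\tag{1}$$
and its dual $\min\{-\langle b,y\rangle\mid A^*y+z=c,\ z\ge0\}$. Their Karush-Kuhn-Tucker (KKT) points form the set
$$\mathcal W^*:=\{w=(y,z,x)\mid Ax=b,\ A^*y+z=c,\ x\ge0,\ z\ge0,\ \langle x,z\rangle=0\}.$$
A KKT point is *strictly complementary* if $x+z>0$. For $\sigma>0$, the dual problem has the augmented Lagrangian
$$L_\sigma(y,z;x):=-\langle b,y\rangle+\langle x,A^*y+z-c\rangle+\tfrac\sigma2\|A^*y+z-c\|^2 .$$
Algorithm 1 is the preconditioned ADMM of [18] with relaxation factor $\rho=2$.

> **Algorithm 1** The PR splitting method with a semi-proximal term for LP (1)
>
> Input: $\sigma>0$, a symmetric matrix $\mathcal T_1\succeq0$, and $w^0=(y^0,z^0,x^0)$. For $k=0,1,\dots$:
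>
> Step 1. $\bar z^k=\arg\min_{z\ge0}L_\sigma(y^k,z;x^k)$;
>
> Step 2. $\bar x^k=x^k+\sigma(A^*y^k+\bar z^k-c)$;
>
> Step 3. $\bar y^k=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|^2_{\mathcal T_1}\}$;
>
> Step 4. $w^{k+1}=2\bar w^k-w^k$, where $\bar w^k=(\bar y^k,\bar z^k,\bar x^k)$.

The iterates of Algorithm 1 need not converge. Using Baillon's ergodic theorem [2], Chen et al. [6] showed, for general convex problems, that the ergodic sequence does:
$$\bar w^k_a:=\frac1{k+1}\sum_{t=0}^k\bar w^t\ \longrightarrow\ w^*=w^*(w^0)\in\mathcal W^* .$$
They also gave $O(1/k)$ bounds for the objective error and the feasibility violation. For a fixed LP, bounds of this type combine with Hoffman's error bound to give $\operatorname{dist}(\bar w_a^k,\mathcal W^*)=O(1/k)$; see [1]. For the Douglas-Rachford (DR) method ($\rho=1$), such an estimate is known not to be uniform when the LP varies with $k$ [8]. These results do not control the distance to the limit,
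$$\mathcal E_k(R):=\sup\{\|\bar w^k_a-w^*(w^0)\|\mid\|w^0\|\le R\},$$
and they do not say where in $\mathcal W^*$ the limit lies.

More is known for $\rho<2$. The iterates then converge linearly by Robinson's error bound [17], so their averages are within $O(1/k)$ of their limit. For the primal-dual hybrid gradient (PDHG) method, a linearized DR method, Lu and Yang [14] report that the limit is usually not strictly complementary in practice. Liu, Lu and Ge [13] prove that its active set nevertheless settles in finite time. Peña, Vera and Zuluaga [16] recover maximum supports with the DR method for homogeneous feasibility problems. For $\rho=2$, the identification result in [7] concerns the convergent Halpern variant and assumes a strictly complementary limit. Such limits are characteristic of interior-point methods [11], and Ding and Yang [9] obtain them from a first-order method by building a log-determinant kernel into it. To our knowledge, neither the rate nor the limit of the ergodic PR sequence has been determined.

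We answer both questions. Let $(B,N)$ be the optimal partition of the LP, and put
$$r:=\operatorname{rank}A_B+\operatorname{rank}(\sigma A_NA_N^*+\mathcal T_1)-m,\tag{2}$$
so that $r=\operatorname{rank}A_B$ if $\mathcal T_1\succ0$. The PR iterates approach a rotation with $r$ frequencies. This rotation may graze the sign constraints infinitely often, and each contact pushes its center along $\mathcal W^*$. The waiting times between contacts depend on how well the frequencies can be approximated by rationals. For a connected LP with several solutions and $r\ge3$, we obtain
$$\mathcal E_k(R)=k^{-2/r+o(1)}$$
for almost every column scaling and all large $R$. Thus the advantage of ergodic PR over ergodic DR found in [6] is reversed for this error measure. The same rotation keeps its center away from the relative boundary of $\mathcal W^*$. As a result, Algorithm 1 generically selects a strictly complementary solution without any barrier. Corollary 3 collects the precise statements.

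Section 2 describes the asymptotic behavior of Algorithm 1. Section 3 proves the upper and lower bounds on the rate, and Section 4 proves strict complementarity. Section 5 verifies the assumptions for almost every scaling, and Section 6 concludes. Appendix A gives two analytical examples, and Appendix B constructs a single slow orbit.

**Notation.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The $i$th unit vector is $\mathbf 1_i$, the matrix $A_J$ consists of the columns of $A$ indexed by $J$, and $\lambda_1(\cdot)$ is the largest eigenvalue. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They, and the constants in $O(\cdot)$, may depend on the LP, the parameters and a bound on the initial point, but not on $k$. "Almost every" refers to Lebesgue measure.

## 2 Asymptotic behavior of the PR splitting method

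The following assumption is in force throughout.

**Assumption 1.** The matrix $A$ has full row rank, and $\mathcal W^*\neq\emptyset$.

By the Goldman-Tucker theorem [10], there is a strictly complementary $w^\circ\in\mathcal W^*$. Fix it and set
$$B=\{i\mid x_i^\circ>0\},\quad N=[n]\setminus B,\quad \beta=x^\circ+\sigma z^\circ>0,\quad \beta_0=\min_i\beta_i .$$
Every KKT point has $x_N=0$ and $z_B=0$. Write $\sigma\mathcal T_1=EE^*$ with $E$ injective, let $d=n+\operatorname{rank}\mathcal T_1$, and define
$$\tilde A=[A,\ \sigma^{-1}E],\qquad H=\sigma\tilde A\tilde A^*=\sigma AA^*+\mathcal T_1,\qquad \Pi=\sigma\tilde A^*H^{-1}\tilde A .$$
Then $\Pi$ is the orthogonal projector onto the range of $\tilde A^*$. Let $S$ be the $d\times d$ diagonal matrix with entries $1$ on $B$ and $-1$ elsewhere. We use the surjective affine map
$$u(w):=S\big(x-x^\circ+\sigma A^*(y-y^\circ),\ E^*(y-y^\circ)\big)\in\mathbb R^d$$
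and the orthogonal matrix $U:=S(I-2\Pi)$. Let $\mathbb V_\pm=\ker(U\mp I)$, with orthogonal projectors $P_\pm$, and let
$$\mathcal C:=\{u\mid\beta_i+u_i\ge0\ \ \forall i\in[n]\}.$$
The *violation* $v(u)\in\mathbb R^d$ has entries $(-\beta_i-u_i)_+$ for $i\in[n]$ and zeros elsewhere. We write $u^k=u(w^k)$ and $v^k=v(u^k)$.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) $u^{k+1}=\mathcal Fu^k$, where $\mathcal Fu:=U(u+2v(u))$.*

*(b) $\bar w^k=w^\circ+Lu^k+L'v^k$ for fixed linear maps $L$ and $L'$, with $L$ injective.*

*(c) $\mathcal W^*=w^\circ+L(\mathbb V_+\cap\mathcal C)$. For $u\in\mathbb V_+\cap\mathcal C$, the point $w=w^\circ+Lu$ satisfies $u(w)=u$ and $x_i+\sigma z_i=\beta_i+u_i$.*

*Proof.* We drop the index $k$ and put $\xi=x+\sigma(A^*y-c)$. Steps 1–3 give
$$\bar x=\xi_+,\qquad\sigma\bar z=(-\xi)_+,\qquad H\bar y=b+\sigma Ac-\tilde A(|\xi|,-E^*y).$$
Since $S_{ii}\xi_i=\beta_i+u_i$, we have $(|\xi|,-E^*y)=(\beta,-E^*y^\circ)+u+2v$. Therefore
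$$\bar y=y^\circ-H^{-1}\tilde A(u+2v),\qquad(\bar x_i,\sigma\bar z_i)=\begin{cases}(\beta_i+u_i+v_i,\ v_i),&i\in B,\\(v_i,\ \beta_i+u_i+v_i),&i\in N.\end{cases}\tag{3}$$
This proves (b), where $L$ is injective because $E$ is. By Step 4, the next value of $(\xi,E^*y)$ is
$$(|\xi|,-E^*y)+2\sigma\tilde A^*\bar y-(2\sigma c,0).$$
Subtracting the same expression at $w^\circ$ and multiplying by $S$ gives (a).

The KKT points are exactly the points with $\bar w=w$. Such a point has $u(w)\in\mathcal C$, hence $u(w)\in\mathbb V_+$ by (a) and $w=w^\circ+Lu(w)$ by (b). Conversely, suppose that $u(w)\in\mathbb V_+\cap\mathcal C$. Since $\bar w$ is the midpoint of $w$ and the next iterate, (a) gives $u(\bar w)=u(w)$. By (b), Steps 1–3 leave $\bar w=w^\circ+Lu(w)$ unchanged, so it is a KKT point. The last claim follows from (3). ∎

By (3), $v^k\ne0$ means precisely that $\bar x^k_N\neq0$ or $\bar z^k_B\ne0$. In the absence of violations the iteration is the rotation $U$. As for the DR method on subspaces [4], its spectrum comes from principal angles. We need the eigenvectors as well, and express them through
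$$\sigma A_BA_B^*\eta=\mu H\eta .\tag{4}$$

**Lemma 2.** *Problem (4) has exactly $r$ eigenvalues $\mu_j=\sin^2(\theta_j/2)$ in $(0,1)$, counted with multiplicity, where $\theta_j\in(0,\pi)$. The non-real eigenvalues of $U$ are $e^{\pm\mathrm i\theta_j}$. The eigenspace of $\zeta=e^{\pm\mathrm i\theta_j}$ consists of the vectors $(I-\zeta S)^{-1}\tilde A^*\eta$, where $\eta\in\mathbb C^m$ solves (4) with $\mu=\mu_j$.*

*Proof.* The eigenvalues of (4) lie in $[0,1]$. The eigenspaces of $0$ and $1$ are $\ker A_B^*$ and $\ker(\sigma A_NA_N^*+\mathcal T_1)$, which gives the count (2).

For $\zeta\ne\pm1$, the equation $U\omega=\zeta\omega$ reads $2\Pi\omega=(I-\zeta S)\omega$. Equivalently, $\omega=(I-\zeta S)^{-1}\tilde A^*\eta$ for some $\eta$ with $2\tilde A\omega=\tilde A\tilde A^*\eta$. Substituting for $\omega$ and multiplying by $\sigma(1-\zeta^2)$ turns the last condition into
$$4\zeta\sigma A_BA_B^*\eta+(1-\zeta)^2H\eta=0 .$$
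Finally, $-(1-\zeta)^2/(4\zeta)=\sin^2(\theta/2)$ for $\zeta=e^{\mathrm i\theta}$. ∎

Let $\mathbb G$ be the closure of $\{U^t\mid t\ge0\}$, which is a compact abelian group. Define
$$h(u):=\max_{g\in\mathbb G}\max_{i\in[n]}\big(-\beta_i-(gu)_i\big),\qquad\tau_k:=\sum_{t\ge k}\|v^t\|_1 .$$
The function $h$ is convex, $1$-Lipschitz and $U$-invariant. It measures how far the pure rotation of $u$ would leave $\mathcal C$. The next proposition shows that it also measures all the violations that actually follow.

**Proposition 1.** *Let $\|u^0\|\le R_0$, where $R_0\ge\beta_0$.*

*(a) $\|u^k\|\le R_0$ and $\tau_0\le R_0^2/(4\beta_0)$. There is $u^\infty$ with $h(u^\infty)\le0$ and $\|u^k-U^ku^\infty\|\le2\tau_k$.*

*(b) $\frac12h(u^k)_+\le\tau_k\le(R_0/\beta_0)^2\,h(u^k)_+$.*

*(c) $w^*=w^\circ+LP_+u^\infty$, $\operatorname{dist}(\bar w_a^k,\mathcal W^*)=O(1/k)$, and*
$$\bar w_a^k-w^*=-\frac2{k+1}\sum_{t=0}^k\sum_{s\ge t}LP_+v^s+O(1/k).\tag{5}$$

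*Proof.* A coordinatewise computation gives, for all $u,q\in\mathbb R^d$,
$$\|\mathcal Fu-Uq\|^2=\|u+2v(u)-q\|^2=\|u-q\|^2-4\sum_{i\in[n]}v(u)_i(\beta_i+q_i).\tag{6}$$
Taking $q=0$ proves the two bounds in (a). Since $U^{-t-1}u^{t+1}-U^{-t}u^t=2U^{-t}v^t$, the sequence $U^{-t}u^t$ has a limit $u^\infty$ with the stated estimate. The same identity gives $\|u^{k+t}-U^tu^k\|\le2(\tau_k-\tau_{k+t})$, and hence
$$-\beta_i-(U^tu^k)_i\le v_i^{k+t}+2(\tau_k-\tau_{k+t})\le2(\tau_k-\tau_{k+t+1}).\tag{7}$$
This proves the first inequality in (b), and with it $h(u^\infty)\le0$.

If $h(u^k)\le0$, then $\tau_k=0$. Otherwise let $s=2h(u^k)/(\beta_0+2h(u^k))$ and $q=(1-s)u^k$. For all $t$ and $i$,
$$\beta_i+(U^tq)_i\ge s\beta_0-(1-s)h(u^k)=s\beta_0/2 .$$
Summing (6) over the pairs $(u^{k+t},U^tq)$ yields $2s\beta_0\tau_k\le s^2R_0^2$. Since $s\le2h(u^k)/\beta_0$, part (b) follows.

Let $u_a^k$ be the mean of $u^0,\dots,u^k$. Then
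$$(k+1)(I-U)u_a^k=u^0-u^{k+1}+2U\sum_{t\le k}v^t$$
is bounded, so $u^k_a=P_+u_a^k+O(1/k)$. By Lemma 1(b), $\bar w_a^k=w^\circ+LP_+u_a^k+O(1/k)$. The identity $P_+u^\infty-P_+u^t=2\sum_{s\ge t}P_+v^s$ now gives the formula for $w^*$ and (5). Finally, $\beta_i+(P_+u_a^k)_i\ge-O(1/k)$ for all $i$. Multiplying $P_+u_a^k$ by a factor $1-O(1/k)$ therefore moves it into $\mathbb V_+\cap\mathcal C$, and Lemma 1(c) gives the distance bound. ∎

If the KKT point is unique, then $\mathbb V_+=\{0\}$ and (5) gives $\mathcal E_k(R)=O(1/k)$. In general, the first term of (5) is a drift parallel to $\mathcal W^*$.

## 3 Ergodic convergence rate of the PR splitting method

Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $U$, and write $\zeta^{\mathbf m}=\prod_j\zeta_j^{\mathbf m_j}$ for $\mathbf m\in\mathbb Z^d$. For $\nu>0$, we call $U$ *$\nu$-Diophantine* if, for some $\kappa>0$,
$$|\zeta^{\mathbf m}-1|\ge\kappa\|\mathbf m\|^{-\nu}\quad\text{whenever }\zeta^{\mathbf m}\ne1 .$$

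**Theorem 1.** *If $U$ is $\nu$-Diophantine, then $\mathcal E_k(R)=O(k^{-1}+k^{-\alpha})$ for all $R>0$ and $0<\alpha<2/\nu$.*

*Proof.* Let $\delta_l=\max_{g\in\mathbb G}\min_{0\le t<l}\|g-U^t\|$. We first show that $l$ iterations detect $h$ up to an error of order $\delta_l^2$.

Suppose that the maximum defining $h(u^k)$ is attained at $(g,i)$, and let $f(g')=-\beta_i-(g'u^k)_i$. Choose $t<l$ such that $U^t=g\gamma$ with $\gamma\in\mathbb G$ and $\|\gamma-I\|\le\delta_l$. Since $2I-\gamma-\gamma^{-1}=(\gamma-I)^*(\gamma-I)$,
$$f(g\gamma)+f(g\gamma^{-1})\ge2f(g)-R_0\delta_l^2 .$$
Since $f(g\gamma^{-1})\le f(g)$, we get $f(U^t)\ge h(u^k)-R_0\delta_l^2$. Together with (7) and Proposition 1(b), this gives
$$\tau_{k+l}\le\Big(1-\frac{\beta_0^2}{2R_0^2}\Big)\tau_k+\frac{R_0}2\delta_l^2 .\tag{8}$$

Next we claim that $\delta_l^2=O(l^{-\alpha'})$ for every $\alpha'<2/\nu$. Estimates of this kind are classical [5, Chapter V]; we give a Fourier proof that allows resonances. Identify $U$ with $\zeta$ and $\mathbb G$ with a subgroup of the $d$-torus. Fix $g\in\mathbb G$, a small $\delta>0$ and an integer $M\geq1$. Translate and dilate a fixed smooth bump function to obtain $\psi\ge0$ that is supported in the $\delta$-ball around $g$ and equals $1$ on the $\delta/2$-ball. Then
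$$\int_{\mathbb G}\psi\ge\kappa\delta^d,\qquad\sum_{\mathbf m}|\hat\psi(\mathbf m)|\,\|\mathbf m\|^{\nu M}\le C\delta^{-\nu M}.$$
Here the integral is with respect to Haar probability measure, and its bound holds because $O(\delta^{-d})$ translates of the smaller ball cover $\mathbb G$.

Let $T$ be the sum of $M$ independent uniform random variables on $\{0,\dots,l-1\}$. If $\zeta^{\mathbf m}=1$, the corresponding character is identically $1$ on $\mathbb G$. Otherwise it has integral zero, and $|\mathbb E(\zeta^{\mathbf m})^T|\le(C\|\mathbf m\|^\nu/l)^M$. Hence
$$\Big|\mathbb E\,\psi(\zeta^T)-\int_{\mathbb G}\psi\Big|\le C(\delta^{-\nu}/l)^M .$$
For $l\ge C\delta^{-\nu-d/M}$ the expectation is therefore positive, so $\delta_{Ml}\le\delta$. Taking $M$ large proves the claim.

Now fix $\alpha<\alpha'<2/\nu$ and iterate (8) $\lfloor k/l\rfloor$ times with $l=\lfloor k^{\alpha/\alpha'}\rfloor$. This gives $\tau_k\le Ce^{-\kappa k/l}+C\delta_l^2=O(k^{-\alpha})$. By (5),
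$$\|\bar w_a^k-w^*\|\le\frac C{k+1}\Big(1+\sum_{t\le k}\tau_t\Big).$$
This proves the result for $\alpha\ne1$. The case $\alpha=1$ follows by using a slightly larger exponent. ∎

**Corollary 1.** *If $\sigma$ and the entries of $A$ and $\mathcal T_1$ are algebraic numbers, then there is $\alpha>0$ such that $\mathcal E_k(R)=O(k^{-\alpha})$ for every $R$.*

*Proof.* The eigenvalues of $U$ are nonzero algebraic numbers. For such numbers, Baker's theorem [3, Theorem 3.1] provides $\nu$ with $|\zeta^{\mathbf m}-1|\ge(2+\|\mathbf m\|)^{-\nu}$ whenever $\zeta^{\mathbf m}\ne1$. Apply Theorem 1. ∎

For the remaining results, each oscillation must be visible in all the coordinates to which it is coupled.

**Assumption 2.** The set $[n]$ has a partition into blocks for which $Q:=\sigma A^*H^{-1}A$ is block diagonal and the following holds. For each block $J$ and each real solution $\eta$ of (4) with $\mu\in(0,1)$, the vector $A_J^*\eta$ either is zero or has no zero entry.

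**Assumption 3.** Assumption 2 holds with a single block, $\mathcal W^*$ is not a singleton, $r\ge1$, and $\theta_1,\dots,\theta_r,\pi$ are linearly independent over $\mathbb Q$.

Let Assumption 3 hold. Then $\mathbb R^d$ is the orthogonal sum of $\mathbb V_+$, $\mathbb V_-$ and planes $\mathbb V_1,\dots,\mathbb V_r$, where $U$ rotates $\mathbb V_j$ by $\theta_j$. Denote the projector onto $\mathbb V_j$ by $P_j$. Lemma 2 and Assumption 2 give $P_j\mathbf 1_i\ne0$ for all $i\in[n]$ and $j\in[r]$.

We describe a point $u$ with all $P_ju\ne0$ by its *amplitude*
$$a=(P_+u,\ P_-u,\ \|P_1u\|,\dots,\|P_ru\|)$$
and its *phase* $\phi\in\mathbb T^r$, the vector of polar angles in the $r$ planes. If $\phi^i$ is the phase of $-\mathbf 1_i$, then
$$-\beta_i-(U^tu)_i=h_{i,t}(a)-\sum_{j=1}^r\|P_j\mathbf 1_i\|\,\|P_ju\|\big(1-\cos(\phi_j+t\theta_j-\phi^i_j)\big),\tag{9}$$
where
$$h_{i,t}(a):=-\beta_i-(P_+u)_i-(-1)^t(P_-u)_i+\sum_{j=1}^r\|P_j\mathbf 1_i\|\,\|P_ju\|.$$
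Each $h_{i,t}$ is affine in $a$, has a gradient of norm one, and depends on $t$ only through its parity. By Kronecker's theorem, the points $t\theta$ are dense in $\mathbb T^r$ for $t$ of either parity. Hence $h=\max_{i,t}h_{i,t}$ depends only on $a$.

**Lemma 3.** *Under Assumption 3, there is an open ball $\mathcal A$ of amplitudes, on which the $\|P_ju\|$ are bounded away from zero, such that $\mathcal N:=\{u\mid a\in\mathcal A\}$ has the following properties.*

*(a) The function $h$ is affine on $\mathcal A$ and vanishes at its center. Each $h_{i,t}$ either equals $h$ on $\mathcal A$ or is negative there.*

*(b) If $u\in\mathcal N$ and $v(U^tu)_i>0$, then $\operatorname{dist}(\phi+t\theta,\phi^i)\le C\sqrt{h(u)}$.*

*(c) If $u^0\in\mathcal N$, then $\|\bar w_a^k-w^*\|\ge\kappa h(u^k)-C/k$ for all $k\ge1$.*

*Proof.* By Lemma 1(c), $\mathbb V_+\ne\{0\}$. Two KKT points cannot differ in $y$ alone, so every nonzero vector of $\mathbb V_+$ has a nonzero entry in $[n]$. Hence there is $p\in\mathbb V_+\cap\mathcal C$ for which $Z=\{i\mid\beta_i+p_i=0\}$ is nonempty.

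Let $\Omega$ be an open ball around $p$ so small that only indices in $Z$ can be violated in it. By (6), $\mathcal F\Omega\subset\Omega$. Along an orbit in $\Omega$,
$$\langle-p,P_+v^s\rangle=\sum_{i\in Z}\beta_iv_i^s\ge\beta_0\|v^s\|_1 .$$
Since $L$ is injective, the first term of (5) has norm at least $\kappa\tau_k$. Proposition 1(b) now proves (c) for every $u^0\in\Omega$.

We have $h((1-s)p)<0$ for $0<s<1$, and $h(p+u')>0$ for $0\ne u'\in\mathbb V_1$. So $h$ takes both signs on the open convex set of amplitudes of points in $\Omega$. This set therefore meets the relative interior of a facet of the full-dimensional polyhedron $\{a\mid h(a)\le0\}$. All the $h_{i,t}$ that vanish at such a point coincide, because their gradients have norm one. A small ball $\mathcal A$ around this point satisfies (a) and $\mathcal N\subset\Omega$. Part (b) follows from (9). ∎

**Theorem 2.** *Suppose that Assumption 3 holds.*

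*(a) Let $r\ge3$ and let $R$ be sufficiently large. For all large $k$, the initial points with $\|w^0\|\le R$ and $\|\bar w_a^k-w^*\|\ge\kappa k^{-2/r}$ form a set of measure at least $\kappa k^{-2/r}$. In particular, $\mathcal E_k(R)\ge\kappa k^{-2/r}$.*

*(b) Let $\Delta_k>0$ satisfy $\Delta_k\to0$, $k\Delta_k^2\to\infty$ and*
$$\liminf_{k\to\infty}\ \operatorname{vol}\{\phi\in\mathbb T^r\mid\operatorname{dist}(\phi,t\theta)\le\Delta_k\text{ for some }0\le t<k\}=0 .\tag{10}$$
*Then a single initial point satisfies $\limsup_k\Delta_k^{-2}\|\bar w_a^k-w^*\|>0$.*

*Proof.* Put $\gamma=\kappa_1k^{-2/r}$. By Lemma 3(a), the amplitudes in $\mathcal A$ with $\gamma\le h\le2\gamma$ have measure at least $\kappa\gamma$. Fix one of them. By Lemma 3(b), the phases for which $v(U^tu)\ne0$ for some $t<k$ have volume at most $Cnk\gamma^{r/2}$. For small $\kappa_1$, this is less than half the volume of $\mathbb T^r$.

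For every other phase, the orbit starting at $u$ satisfies $u^k=U^ku$, so $h(u^k)\ge\gamma$. Lemma 3(c) gives the error bound, because $1/k=o(\gamma)$. These points form a subset of the bounded set $\mathcal N$ of measure at least $\kappa\gamma$. Since $w\mapsto u(w)$ is affine and surjective, (a) follows. Part (b) is proved in Appendix B. ∎

**Remark 1.** For an initial point drawn uniformly from a large ball, part (a) shows that the expected error is at least $\kappa k^{-4/r}$. Thus the $O(1/k)$ rate also fails on average when $r\ge5$. The orbit in part (b) violates the optimal partition infinitely often, so the finite identification theorem of [13] does not extend to $\rho=2$.

## 4 Strict complementarity of the ergodic limit

A nonnegative coordinate that keeps oscillating has a positive mean. We combine this observation with an idea of Motzkin and Schoenberg [15]: reflections in hyperplanes through a limit point preserve the distance to it, so that point must be reached exactly.

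**Theorem 3.** *Suppose that Assumption 2 holds. If $x_i^*=z_i^*=0$, then $\bar x_i^t=\bar z_i^t=0$ for all large $t$. Consequently, $w^*(w^0)$ is strictly complementary for every $w^0$ outside a countable union of hyperplanes.*

*Proof.* Let $q^t=U^tu^\infty\in\mathcal C$, and decompose $u^\infty=\sum_\zeta\omega^\zeta$ along the complex eigenspaces of $U$. By Lemma 1(c) and Proposition 1(c), the hypothesis says that $\beta_i+(P_+u^\infty)_i=0$. Thus
$$0\le\beta_i+q_i^t=\sum_{\zeta\ne1}\zeta^t\omega_i^\zeta .$$
This sequence is bounded and nonnegative, and its Cesàro mean is zero. Its mean square $\sum_{\zeta\ne1}|\omega_i^\zeta|^2$ is therefore zero as well. In particular, $\beta_i+q_i^t=0$ for all $t$.

Let $J$ be the block containing $i$. For non-real $\zeta$, write $\omega^\zeta$ as in Lemma 2 and apply Assumption 2 to the real and imaginary parts of $\eta$. This gives $\omega^\zeta_J=0$, so $q_J^t$ takes at most two values. Since $u^t-q^t\to0$, there is $t_0$ such that
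$$v_l^t(\beta_l+q_l^t)=0\qquad\forall\,l\in J,\ t\ge t_0 .\tag{11}$$

Consider $\mathbb X=\mathbb R^J+\Pi\mathbb R^J\subset\mathbb R^d$, which is invariant under $\Pi$. The leading $n\times n$ block of $\Pi$ is $Q$. Hence $\mathbb X$ is the sum of $\mathbb R^J$ and a subspace supported on the last $d-n$ coordinates. It is therefore invariant under $S$ and $U$, and orthogonal to $\mathbf 1_l$ for $l\in[n]\setminus J$. If $P$ is its orthogonal projector, the computation in (6) gives
$$\|P(u^{t+1}-q^{t+1})\|^2=\|P(u^t-q^t)\|^2-4\sum_{l\in J}v_l^t(\beta_l+q_l^t).$$
By (11), this norm is constant for $t\ge t_0$. It tends to zero, so it equals zero. Hence $\beta_i+u_i^t=0$ for $t\ge t_0$, and (3) proves the first assertion.

At each point, $\mathcal F^t$ agrees with one of finitely many affine isometries. So for each $(i,t)$, the equation $\beta_i+(\mathcal F^tu(w^0))_i=0$ confines $w^0$ to finitely many hyperplanes. ∎

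**Remark 2.** A strictly complementary limit has two consequences for all large $k$. First, the ergodic iterate reveals the optimal partition, since $B=\{i\mid(\bar x_a^k)_i>(\bar z_a^k)_i\}$.

Second, one restart at $\bar w_a^k$ ends the drift. Indeed, $h(u(w^*))<0$, so $u(\bar w_a^k)$ lies in the convex $U$-invariant set $\{h\le0\}$. No violation occurs afterwards, whether or not further restarts from ergodic iterates are made. The drift term in (5) vanishes, and the iteration is affine from then on. This gives one mechanism behind the benefit of restarts, whose explanation is left open in [6].

## 5 Generic column scalings

Let $X=\operatorname{Diag}(X_1,\dots,X_n)\succ0$, and apply Algorithm 1 to the equivalent LP with data $(AX^{1/2},b,X^{1/2}c)$. The partition $(B,N)$ does not change. We consider two choices of the proximal term.

- **(F)** $\mathcal T_1\succeq0$ is any fixed matrix; $\mathcal T_1=0$ gives the classical PR method. We call the LP *connected* if the unscaled matrix $Q$ is irreducible. For $\mathcal T_1=0$, this says that the LP does not split into independent LPs after row operations.
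- **(L)** $\mathcal T_1=\sigma(\lambda I-AXA^*)$ with $\lambda\ge\lambda_1(AXA^*)$, the linearized choice. We call the LP *connected* if $A_B^*A_B$ is irreducible and no column of $A_N$ is orthogonal to all the columns of $A_B$.

The number $r$ is independent of $X$ under (F). It equals $\operatorname{rank}A_B$ under (L) when $\lambda>\lambda_1(AXA^*)$.

**Proposition 2.** *For almost every $X$, the scaled problem has the following properties.*

*(a) Assumption 2 holds under (F). If the LP is connected, it holds with a single block, both under (F) and under (L) for every $\lambda$.*

*(b) Under (F), and under (L) for almost every $\lambda$, the numbers $\theta_1,\dots,\theta_r,\pi$ are linearly independent over $\mathbb Q$, and $U$ is $\nu$-Diophantine for every $\nu>r$.*

*Proof.* (a) Consider (F). Let $H$ and $Q$ refer to the unscaled problem, and partition $[n]$ into the irreducible blocks of $Q$. With $H_X=H+\sigma A(X-I)A^*$, we have
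$$\sigma A^*H_X^{-1}A=Q\big(I+(X-I)Q\big)^{-1},$$
which is block diagonal for this partition.

Suppose that $\sigma A_BX_BA_B^*\eta=\mu H_X\eta$ with $\mu\in(0,1)$, and put $\xi=A^*\eta$. Applying $A^*H^{-1}$ gives $\xi=Qs$, where
$$s_i=(1+\chi_iX_i)\xi_i,\qquad\chi_i=\mu^{-1}-1\ \ (i\in B),\qquad\chi_i=-1\ \ (i\in N).$$
If Assumption 2 fails in a block $J$, the support $K$ of some such $\xi_J$ is a nonempty proper subset of $J$. Then $s_K\neq0$ lies in $\ker Q_{J\setminus K,K}$, which is a proper subspace of $\mathbb R^K$ by irreducibility. Moreover,
$$X_i=\chi_i^{-1}\Big(\frac{s_i}{(Q_{KK}s_K)_i}-1\Big),\qquad i\in K .$$
The right side is unchanged when $s_K$ is normalized. It is thus a smooth function of at most $(|K|-2)+1$ parameters, the last being $\mu$. So $X_K$ lies in a null set, and there are only finitely many sets $K$.

Under (L), problem (4) reads $A_BX_BA_B^*\eta=\mu'\eta$ with $\mu'=\mu\lambda>0$. For $\eta\ne0$, let $\xi=A^*\eta$ and let $K\neq\emptyset$ be the support of $\xi_B$. Then $\xi=A^*A_Ks_K$ with $s_i=X_i\xi_i/\mu'$. If $\xi$ has a zero entry, connectedness provides an index $l$ with $\xi_l=0$ and $A_l^*A_K\ne0$. Again $s_K$ lies in a proper subspace, and $X_i=\mu's_i/(A^*A_Ks_K)_i$ for $i\in K$. The same count applies.

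(b) Fix $X_N$, and under (L) also fix $\lambda$ and consider those $X$ with $\lambda_1(AXA^*)<\lambda$. Let $G=\sigma A_NX_NA_N^*+\mathcal T_1$ under (F) and $G=\sigma\lambda I$ under (L). With $j_0=\dim\ker G$,
$$\det(G+t\sigma A_BX_BA_B^*)=t^{j_0}\sum_{j=0}^rp_j(X_B)t^j=p_0(X_B)\,t^{j_0}\prod_{j=1}^r(1+t\vartheta_j),$$
where $\vartheta_j=\tan^2(\theta_j/2)$ under (F) and $\vartheta_j=\sin^2(\theta_j/2)$ under (L).

Number the columns of $A_B$ so that the first $j_0$ span a complement of the range of $G$, and the first $j_0+r$ form a basis of the range of $A_B$. By the Cauchy-Binet formula, $p_j$ is multi-affine and homogeneous of degree $j_0+j$, and its coefficient of $X_1\cdots X_{j_0+j}$ is positive. This is therefore its lexicographically leading monomial. It follows that distinct products $\prod_jp_j^{n_j}$ with the same value of $\sum_jn_j$ have distinct leading monomials. Hence $p_1/p_0,\dots,p_r/p_0$ are algebraically independent.

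By the Jacobian criterion, the map $X_B\mapsto(p_j/p_0)_{j=1}^r$ is a submersion outside a proper algebraic set. So its preimages of null sets are null. Its values are the elementary symmetric functions of the $\vartheta_j$, which depend smoothly on $\theta$. Thus any given null set of vectors $\theta$ is avoided for almost every $X_B$.

By the Borel-Cantelli lemma, almost every $\theta$ has the following property: for each $\nu>r$ there is $\kappa>0$ with
$$\operatorname{dist}(\langle\mathbf m,\theta\rangle,\pi\mathbb Z)\ge\kappa\|\mathbf m\|^{-\nu}\qquad\forall\,\mathbf m\in\mathbb Z^r\setminus\{0\}.$$
By Lemma 2, this implies both assertions. Fubini's theorem completes the argument. ∎

**Corollary 3.** *For almost every column scaling, and under (L) for almost every $\lambda$, the following statements hold.*

*(a) If $r\le1$, then $\mathcal E_k(R)=O(1/k)$. If $r\ge2$, then $\mathcal E_k(R)=O(k^{-2/r+\varepsilon})$ for every $\varepsilon>0$.*

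*(b) Suppose that the LP is connected, $\mathcal W^*$ is not a singleton, and $r\ge3$. Then $\mathcal E_k(R)=k^{-2/r+o(1)}$ for all large $R$, and a single initial point satisfies*
$$\limsup_{k\to\infty}\frac{\log\|\bar w_a^k-w^*\|}{\log k}=-\frac2r .$$

*(c) For every LP under (F), and every connected LP under (L), the ergodic limit is strictly complementary for almost every initial point.*

*Proof.* Combine Proposition 2 with Theorems 1–3. In Theorem 2(b), take $\Delta_k=k^{-1/r}/\log(k+2)$. ∎

**Remark 3.** Table 1 compares the rates. In every row the LP is fixed, and the distance to the solution *set* is $O(1/k)$. The slow rates thus concern the time needed for the computed solution to settle, and not its optimality.

**Table 1.** Distance from the ergodic sequence to its limit

| $\rho$ | Class of LPs | Rate | Source |
|---|---|---|---|
| $(0,2)$ | all | $O(1/k)$ | linear convergence, via [17] |
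| $2$ | unique KKT point | $O(1/k)$ | Proposition 1 |
| $2$ | as in Corollary 3(b) | $k^{-2/r+o(1)}$ | Corollary 3 |
| $2$ | rational data | $O(k^{-\alpha})$, with no universal $\alpha>0$ | Corollary 1, Example 2 |
| $2$ | real data | arbitrarily slow | Example 1 |

## 6 Conclusion

On an LP in standard form, the PR splitting method is a rotation perturbed by summable reflections. The reflections move the ergodic sequence along the solution set at a rate governed by Diophantine approximation. Under the conditions of Corollary 3(b), the exact worst-case exponent is $2/r$. The undamped rotation generically makes the limit strictly complementary, and one sufficiently late restart then makes the iteration affine. Two questions remain open: whether the $O(1/k)$ rate holds asymptotically for almost every individual initial point, and whether connectedness can be removed from Corollary 3(c) under (L).

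## Appendix A Analytical examples of slow ergodic convergence

**Example 1 (arbitrarily slow convergence).** Let $\varepsilon_k\to0$ be any positive sequence. For $\alpha>0$, consider
$$\min\{x_3\mid x_1+x_2+\alpha x_3=1,\ x\ge0\},$$
with $\sigma=1$ and $\mathcal T_1=0$. Since $m=1$, this is also the proximal term used in the experiments of [6]. Here $B=\{1,2\}$, $r=1$ and $\sin^2(\theta/2)=2/(2+\alpha^2)$, so every $\theta\in(0,\pi)$ occurs. Assumption 3 holds whenever $\theta/\pi$ is irrational.

Take $\Delta_k=(\varepsilon_k+1/k)^{1/4}$. For each $l\ge1$, consider the set of $\theta$ for which the volume in (10) is less than $1/l$ for some $k\ge l$. This set is open and contains every rational multiple of $\pi$ in $(0,\pi)$. By Baire's theorem, (10) holds for some $\theta$ with $\theta/\pi$ irrational. For the corresponding $\alpha$, Theorem 2(b) gives an initial point with
$$\limsup_{k\to\infty}\ \varepsilon_k^{-1}\|\bar w_a^k-w^*\|=\infty .$$

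**Example 2 (rational data).** Let
$$A=\operatorname{Diag}\Big(\frac35,\frac5{13},\frac8{17}\Big)\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\end{bmatrix},\qquad b=A(1,1,1,1)^*,\qquad c=0,$$
with $\sigma=1$ and $\mathcal T_1=4I-AA^*$. The solution set is a segment, $B=[4]$ and $r=3$. The eigenvectors of (4) are multiples of the unit vectors, so Assumption 2 holds with a single block. The numbers $e^{\mathrm i\theta_j/2}$ are $(4+3\mathrm i)/5$, $(12+5\mathrm i)/13$ and $(15+8\mathrm i)/17$. Up to units, they equal
$$\frac{2-\mathrm i}{2+\mathrm i},\qquad\frac{3-2\mathrm i}{3+2\mathrm i},\qquad\frac{4+\mathrm i}{4-\mathrm i}.$$
By unique factorization in $\mathbb Z[\mathrm i]$, no nontrivial product of their integer powers is a root of unity. Hence Assumption 3 holds, and $\mathcal E_k(R)\ge\kappa k^{-2/3}$ for large $R$ and $k$.

For general $r\ge3$, take $r$ rows of a Hadamard matrix of order $n>r$ and $r$ distinct odd primes $s_j^2+t_j^2$. Scale row $j$ by $2s_jt_j/(s_j^2+t_j^2)$ and use $\mathcal T_1=nI-AA^*$. The same argument gives a rational instance with $\mathcal E_k(R)\ge\kappa k^{-2/r}$.

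## Appendix B Slow convergence from a single initial point

We work under the hypotheses of Theorem 2(b). Let $\Gamma=\{u\in\mathcal N\mid h(u)=0\}$, a smooth semialgebraic hypersurface. Its normal has a nonzero component in $\mathbb V_1$, which turns with the phase. So $\Gamma$ has no flat open piece, and it meets every hyperplane in a set of dimension at most $d-2$. Also, for each $t$, a finite union $\mathcal H_t$ of hyperplanes cuts $\mathbb R^d$ into full-dimensional polyhedra on which $\mathcal F^t$ is an affine isometry.

**Lemma 4.** *There is $\kappa_2>0$ with the following property. For every open ball $O$ centered on $\Gamma$ and every $k_0$, there are $k\ge k_0$, an integer $j\geq1$ and a closed ball $O'\subset O$ such that*

*(a) $h(\mathcal F^tu)\ge\kappa_2\Delta_k^2$ for all $u\in O'$ and $0\le t\le k$;*

*(b) $\mathcal F^j$ is an affine isometry on $O'$ and maps its center into $\Gamma$.*

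*Proof.* Take $k$ large along a subsequence realizing (10). Write $\Delta=\Delta_k$ and $\gamma=\kappa_2\Delta^2$, where $\kappa_2\le1$ is fixed below.

*Step 1: a region with no early violation.* Let $(a',\phi')$ be the center of $O$. By (10), there is a phase $\phi''$, tending to $\phi'$ as $k$ grows, at distance more than $\Delta$ from all the points $\phi^i-t\theta$ with $i\in[n]$ and $t<k$. Choose $a''$ with $\|a''-a'\|=h(a'')=3\gamma/2$, and set
$$Y=\{u\mid\|a-a''\|<\gamma/2,\ \operatorname{dist}(\phi,\phi'')<\Delta/2\}.$$
For large $k$, this is an open connected subset of $O\cap\mathcal N$ on which $\gamma<h<2\gamma$.

For $u\in Y$, let $\hat u^t=U^{-t}\mathcal F^tu$. Proposition 1(b) gives $\|\hat u^t-u\|\le2\tau_0\le C\gamma$. Thus $\hat u^t\in\mathcal N$, $|h(\hat u^t)|\le C\gamma$, and the phase of $\hat u^t$ is within $C\gamma$ of the phase $\phi$ of $u$. By Lemma 3(b),
$$v(\mathcal F^tu)_i>0\quad\Longrightarrow\quad\operatorname{dist}(\phi,\phi^i-t\theta)\le C\sqrt{\kappa_2}\,\Delta\le\frac\Delta{8n}.\tag{12}$$
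The last inequality fixes $\kappa_2$, independently of $O$. By the choice of $\phi''$, no violation occurs before time $k$. So (a) holds on all of $Y$.

*Step 2: some orbit from $Y$ reaches $h<0$.* Choose $(i,t)$ with $h_{i,t}=h$ on $\mathcal A$ and $\operatorname{dist}(\phi^i-t\theta,\phi'')<\Delta/8$. For $u=(a'',\phi)$, the phase of $\hat u^t$ depends continuously on $\phi$ and differs from $\phi$ by $O(\Delta^2)$. Brouwer's theorem on the closed ball of radius $\Delta/4$ around $\phi''$ therefore gives $u\in Y$ for which $\hat u^t$ has phase exactly $\phi^i-t\theta$.

Near $\hat u^t$, no index $l\ne i$ can be violated at time $t$. Indeed, Lemma 3 would give $h_{l,t}=h_{i,t}$ and $\operatorname{dist}(\phi^l,\phi^i)=O(\Delta)$. For small $\Delta$ this forces $\phi^l=\phi^i$, and then (9) gives $\mathbf 1_l=\mathbf 1_i$.

Let $f(q)=-\beta_i-(U^tq)_i$. Near $\hat u^t$, step $t$ acts in the rotating frame as
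$$q\mapsto q^+=q-2f(q)_+\nabla f,$$
so that $f(q^+)=-|f(q)|$. By (9), the affine function $f$ is a minorant of $h$ that touches it at $\hat u^t$. Since $h$ has bounded second derivatives on $\mathcal N$,
$$h(q^+)\le-|f(q)|+C\big(\|q-\hat u^t\|+2|f(q)|\big)^2 .$$
If $f(\hat u^t)\ne0$, the right side is negative at $q=\hat u^t$, because $|f(\hat u^t)|\le C\gamma$. Suppose instead that $f(\hat u^t)=0$. The set $U^{-t}\mathcal F^t(Y)$ contains a full-dimensional polytope containing $\hat u^t$, and hence a segment starting at $\hat u^t$ along which $f$ is not constant. The right side is negative at the other points of this segment that are close to $\hat u^t$. In either case, $h\circ\mathcal F^{t+1}$ is negative somewhere on $Y$. Once negative, $h$ stays constant along the orbit.

*Step 3: some orbit from $Y$ lands on $\Gamma$.* Let $j\ge2$ be the least even integer for which $h\circ\mathcal F^j$ is negative somewhere on $Y$. Then $h\circ\mathcal F^{j-2}\ge0$ on $Y$. The $2n$ closed balls in (12) for $t=j-2$ and $t=j-1$ cover at most half the volume of the phase ball of $Y$. So on a nonempty open subset of $Y$ there is no violation at these two times, and $h\circ\mathcal F^j\ge0$ there.

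Since $j$ is even, $\mathcal F^j(Y)\subset\mathcal N$. The zeros of $h\circ\mathcal F^j$ on $\mathcal H_j$ are mapped by finitely many isometries into hyperplane sections of $\Gamma$. They therefore form a relatively closed set $\Sigma\subset Y$ of dimension at most $d-2$, and $Y\setminus\Sigma$ is connected and dense in $Y$. By the intermediate value theorem, $h\circ\mathcal F^j$ has a zero in $Y\setminus\Sigma$. This zero is not on $\mathcal H_j$, so a small closed ball $O'$ around it satisfies (a) and (b). ∎

*Proof of Theorem 2(b).* We construct nested closed balls $O_l\subset\mathcal N$ and times $t_l$ such that $\mathcal F^{t_l}$ is an affine isometry on $O_l$ and maps its center into $\Gamma$. Start with $t_0=0$ and a small ball $O_0$ centered on $\Gamma$. Given $(O_l,t_l)$, apply Lemma 4 to the interior of $\mathcal F^{t_l}(O_l)$ with $k_0=\max\{t_l,l\}$, obtaining $k$, $j$ and $O'$. Let $O_{l+1}$ be the preimage of $O'$ in $O_l$, and let $t_{l+1}=t_l+j$.

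For $u^0\in O_{l+1}$, Lemma 4(a) with $t=k-t_l$ gives $h(u^k)\ge\kappa_2\Delta_k^2$. A point of $\bigcap_lO_l$ therefore satisfies this inequality for infinitely many $k$. Since $1/k=o(\Delta_k^2)$, the conclusion follows from Lemma 3(c). ∎
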